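\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}

\title{How Much Instability Does Memory Cost?\\
A Binomial Law for Deep State Space Models\\
with Bounded Real States and Lipschitz Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State space models (SSMs) are usually kept stable by transitions of norm at most one. The recent LISM model lets its transitions expand occasionally, in the hope of a longer memory. We determine how much memory this can buy. We consider SSMs of depth $L$ and width $N$ with arbitrary transition matrices, real states of unlimited precision that stay in $[-1,1]$, and $\Lambda$-Lipschitz gates that may depend on position. We prove that to reproduce $n$ bits, without feedback of the outputs, the transitions must expand volume by at least
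\[
\sum_{j\ge1}\Big(n-1-NP\tbinom{L+j}{L-1}\Big)_+
\]
bits, where $P=\log_2\Lambda+O(\log Nn)$. A diagonal SSM attains this bound, including its leading constant, when $L\ge2$ and $n/(N\log_2\Lambda)$ are fixed, $N\to\infty$ and $\log\Lambda/\log N\to\infty$.

For fixed depth and $\Lambda\ge N$, raising the bound on transition norms from $1$ to any constant above $1$ raises the copying capacity from $\Theta(N\log\Lambda)$ to $\Theta(N^L\log\Lambda)$. For random binary inputs, a polynomial bound on $\Lambda$, and the worst convolution kernel bounded by $k^{-\beta}$ with $\beta>1/2$, it improves the best root-mean-square error from $N^{-(\beta-1/2)+o(1)}$ to $N^{-L(\beta-1/2)+o(1)}$. The constructions need high-precision states and rapidly oscillating gates, and we make no claim about training.
\end{abstract}

\section{Introduction}

A model of text or of a biological sequence must often reproduce something that it read long before. Recurrent networks~\cite{lstm} keep the past in a state of fixed dimension, which makes prediction cheap but training sequential. Transformers~\cite{vaswani} train in parallel and can revisit any token, at a cost that grows with the context.

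State space models~\cite{s4,mamba,mamba2} combine a fixed state with parallel training by making each layer affine in its own state. To prevent overflow, their transitions are normally given norm at most one. Stable linear recursions, however, suffer from a ``curse of memory'': targets that depend on the distant past can require a very large state~\cite{li2022,stablessm}.

Ma, Najarian, Baghdasaryan and Astsatryan~\cite{lism} proposed to drop the norm constraint. Their model, LISM, takes expanding steps on some inputs and is only required to be stable overall. It outperforms Mamba on selective copying, and its accuracy falls sharply when its expanding term is restricted to be non-positive. The size of the possible gain was left open. Decay rates do not reveal it. Their stability condition is $|\lambda|+\gamma<1$, and with $\gamma\ge0$ and independent standard Gaussian inputs, a product of $k$ factors $|\lambda+\gamma x_t^2|$ still has mean at most $(|\lambda|+\gamma)^k$.

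We therefore ask directly how much an SSM can recall if its steps may expand but its states must stay bounded. We answer this for real-valued states and Lipschitz gates, which may depend on position, when the outputs are not fed back as inputs. Theorem~\ref{thm:law} gives a lower bound on the expansion needed to recall a given amount of information, for all such SSMs. Theorem~\ref{thm:construction} gives a diagonal SSM that meets it. The two agree to leading order for wide models with large Lipschitz constants (Theorem~\ref{thm:copy}).

It turns out that instability and depth help only in combination. Up to logarithmic factors, and for polynomially bounded Lipschitz constants, one layer of width $N$ copies about $N$ bits however much it expands. So does any fixed number of non-expansive layers. But $L$ layers that may expand by an arbitrarily small fixed factor per step copy about $N^L$ bits, and no more. Theorem~\ref{thm:curse} shows the same effect on the curse of memory for binary inputs: the exponent of the best approximation rate is multiplied by $L$.

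\section{Preliminaries}

Logarithms are in base $2$. We write $a_+=\max(a,0)$ and $\log^+a=(\log a)_+$. The singular values of a matrix $\bA$ are $\sigma_1(\bA)\ge\sigma_2(\bA)\ge\cdots$, and $\|\bA\|=\sigma_1(\bA)$.

\subsection{State Space Models}

An \emph{SSM of depth $L$, width $N$ and gain $\Lambda\ge1$} reads tokens $x_1,x_2,\dots$ and updates states $\bh^1_t,\dots,\bh^L_t\in\R^N$, which start at zero, by
\begin{equation}\label{eq:ssm}
\bh^\ell_t=\bA^\ell_t\bh^\ell_{t-1}+\bu^\ell_t .
\end{equation}
The \emph{gates} $\bA^\ell_t\in\R^{N\times N}$ and $\bu^\ell_t\in\R^N$ are functions of $t$, $x_t$ and the lower states $\bh^1_t,\dots,\bh^{\ell-1}_t$. The output $y_t\in\R$ is a function of $t$, $x_t$ and $\bh^1_t,\dots,\bh^L_t$. For fixed $t$ and $x_t$, the output and every entry of every gate are $\Lambda$-Lipschitz in the states, for the maximum norm. These functions are otherwise arbitrary. Dependence on $t$ models positional encoding, which is also used in the copying experiments of~\cite{lism}.

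A run is \emph{$R$-bounded} at time $t$ if every state coordinate lies in $[-R,R]$, where $R\ge1$. Our lower bounds use the Lipschitz condition only on this cube.

\subsection{Mamba and LISM}

Equation~\eqref{eq:ssm} covers stacks of Mamba, Gated DeltaNet~\cite{gdn} and LISM layers, with residual connections and any Lipschitz token-wise maps between them. The width counts all real state coordinates of a layer, over all channels. A short convolution is one more layer, whose transition is a shift.

We measure instability by the \emph{expansion} of a transition,
\[
\ex(\bA)=\sum_i\log^+\sigma_i(\bA).
\]
Thus $2^{\ex(\bA)}$ is the largest factor by which $\bA$ increases a volume of any dimension, or $1$ if it increases none. The expansion of a run over a time window is the sum of $\ex(\bA^\ell_t)$ over all layers and all times in the window. Non-expansive models such as Mamba have expansion zero. A LISM channel with input $v_t$ has one eigenvalue $\lambda+\gamma v_t^2$ that can leave the unit disc, and it contributes $\log^+|\lambda+\gamma v_t^2|$.

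\subsection{The copy task}

The model reads a string $x\in\{0,1\}^n$ followed by $n$ blank tokens. It \emph{copies} $x$ if $|y_{n+i}-x_i|\le1/4$ for $1\le i\le n$. It \emph{solves the copy task of length $n$ with expansion $E$} if at least half of all strings $x$ satisfy three conditions: the model copies $x$, the run is $1$-bounded throughout, and its expansion over the last $n$ steps is at most $E$. Nothing is required on the other strings, so stability is only probabilistic, as in~\cite{lism}.

\section{Related Work}

We review bounds on memorization, then designs that relax the constraints on transitions, and then the sources of our techniques.

\subsection{Memorization in SSM}

The curse of memory was formulated by Li, Han, E and Li~\cite{li2022} for linear recurrent networks and studied for SSMs in~\cite{stablessm}. Song~\cite{song} finds the sharp state dimension for one smooth power-law kernel within a class of linear models, and proves further limits under uniform contraction.

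Lower bounds for selective models typically count the bits of the state. This is the approach of Jelassi et al.~\cite{jelassi} for copying and of Cooper et al.~\cite{cooper} for a selective copying task. Zubi\'c et al.~\cite{zubic} prove a depth hierarchy for function composition at finite precision, and show that width and precision cannot always be exchanged. Counting bits does not distinguish expanding from non-expansive transitions, and it gives nothing for real-valued states. Our bound concerns instead how much of a state can be read out. Merrill et al.~\cite{merrill} separate linear from nonlinear recurrences under complexity assumptions. The separation in Section~\ref{sec:stability} assumes bounded states and Lipschitz gates instead.

\subsection{Improvements of SSM}

Negative eigenvalues~\cite{grazzi} and transitions of norm above one~\cite{rwkv} have been used to improve state tracking. Transient amplification is known to protect the memory of a time-invariant linear network from noise~\cite{ganguli}. LISM~\cite{lism} uses input-dependent eigenvalues above one to lengthen memory, and it is the source of our question. We know of no earlier bound on the memory of a deep selective model in terms of its expansion.

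\subsection{Sources of the techniques}

The principle that volume expansion limits the rate at which information is revealed underlies Ruelle's inequality~\cite{ruelle} and the data-rate theorem~\cite{nair}. The first term of our bound is a finite-time statement of this kind. The remaining terms, which produce the exponent $L$, come from combining affine layers with bounded states.

Storing a string in the digits of a real number goes back at least to Siegelmann and Sontag~\cite{siegelmann}. The trees in our construction are those of Griewank's binomial checkpointing~\cite{griewank,revolve}; a similar trade-off governs shallow spanning trees on a line~\cite{dinitz}. Their optimality among such combinatorial schedules is known. What we add is that they are asymptotically optimal among all SSMs, whatever the encoding, the gates and the transition matrices.

\section{The long-range Memory of occasionally unstable SSM}

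\subsection{Memory of one layer}

Given transitions $\bA_1,\dots,\bA_n$, let $\bG$ be the $Nn\times Nn$ matrix that maps $(\bu_1,\dots,\bu_n)$ to $(\bh_1,\dots,\bh_n)$ when $\bh_0=0$ and $\bh_t=\bA_t\bh_{t-1}+\bu_t$. Its blocks are the derivatives $\partial\bh_t/\partial\bu_s$, the analogue of the memory function of~\cite{lism}. We call $\bG$ the \emph{memory matrix}. Any amplification in $\bG$ beyond a polynomial factor is paid for by expansion.

\begin{lemma}\label{lem:memory}
For all real $N\times N$ matrices $\bA_1,\dots,\bA_n$,
\[
\sum_i\log^+\frac{\sigma_i(\bG)}{8n^2}\;\le\;\sum_{t=1}^n\ex(\bA_t).
\]
\end{lemma}
The proof is in Appendix~\ref{app:memory}.

\subsection{Memory of a deep SSM with bounded states}

For a depth $L$ and $j\ge1$, put
\[
M_j=\binom{L+j}{L-1}.
\]
Suppose that several input sequences agree throughout a time window. Any difference between their outputs in that window must then come from memory. The next theorem limits the number of different outputs, for any task and any alphabet.

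\begin{theorem}\label{thm:law}
Consider an SSM of depth $L$, width $N$ and gain $\Lambda$. Let $\cX$ be a finite nonempty set of input sequences that agree on the window $t_0+1,\dots,t_0+n$. Assume that each of their runs is $R$-bounded at times $t_0,\dots,t_0+n$ and has expansion at most $E$ over the window.

For $0<\epsilon\le1$, let $2^K$ be the least number of parts into which $\cX$ can be partitioned so that, within each part, outputs differ by at most $\epsilon$ at every time of the window. Then
\begin{equation}\label{eq:law}
E\;\ge\;\sum_{j\ge1}\big(K-NPM_j\big)_+,
\qquad P=\log\frac{128\,\Lambda RN^2n^3}{\epsilon}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:law}. It describes a run one layer at a time. A bounded layer is cheap to describe if the layers below it are already known much more precisely, and Lemma~\ref{lem:memory} says how cheap. We compare one description for each $j$, with precisions taken from a diagonal of Pascal's triangle. Pascal's rule makes these descriptions draw on disjoint portions of the expansion, so their costs add up.

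For $L=1$ every $M_j$ equals $1$, so \eqref{eq:law} forces $K\le NP$ whatever the value of $E$. In general $M_j$ is nondecreasing in $j$, and keeping the first $r$ terms of~\eqref{eq:law} gives
\begin{equation}\label{eq:simple}
K\le NPM_r+E/r\qquad\text{for every integer }r\ge1.
\end{equation}

\subsection{An SSM that attains the bound}

\begin{theorem}\label{thm:construction}
Let $L,b,W,S,r,n$ be positive integers such that $m=\lceil n/(Wb)\rceil$ is at most $SM_r$. There is an SSM of depth $L$, width $W(S+r+2)$ and gain $2^{b+2}$ with the following properties.
\begin{enumerate}
\item It copies every string of length $n$ exactly, with all states in $[0,1/2)$.
\item Its transitions are diagonal, depend only on position, and have entries in $[0,4^{1/W}]$. For $r=1$ the entries are $0$ or $1$.
\item The expansion of a whole run is at most
\begin{equation}\label{eq:cost}
W(b+1)\sum_{j\ge1}(m-SM_j)_+ .
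\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:construction}. If $Wb$ divides $n$, then \eqref{eq:cost} equals $(1+1/b)\sum_j(n-SWb\,M_j)_+$. Up to the factor $1+1/b$, this is~\eqref{eq:law} with $SW$ in place of $N$ and $b$ in place of $P$.

The model stores the string in the digits of its states. To read a deep digit it must amplify that digit, and to avoid overflow it must first remove the digits above. A gate does this removal while passing the number to the next layer, which then amplifies what remains. Each removal uses up one layer and each skipped digit costs expansion. The binomial coefficients describe the best balance of the two.

Every coordinate of this model has the form of a scalar LISM channel, $h_t=(\lambda+\gamma v_t^2)h_{t-1}+\bar B_tv_t$, with $\lambda=0$ and $\gamma=1/2$. A transition $a\ge0$ corresponds to $v_t=\sqrt{2a}$, and the construction adds a nonzero term only when $a=1$. The selection function $\bar B_t$, however, is a triangle wave of high frequency, not the shallow network used in practice.

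\subsection{The role of stability}\label{sec:stability}

Three hypotheses behind Theorem~\ref{thm:law} are essential. Store a string as $h=\sum_ix_i4^{-i}$ and recall it with one of the following scalar updates.
\begin{itemize}
\item \emph{Unbounded state.} With $h\leftarrow4h$, a fixed $4$-periodic Lipschitz readout returns $x_i$ at step $i$.
\item \emph{Nonlinear recurrence.} With $h\leftarrow4\dist(h,\Z)$, the state at step $i$ lies in $[x_i,x_i+1/3]$.
\item \emph{Feedback.} If the previous output is supplied as input, then $h\leftarrow4(h-x_{i-1})$, with $x_0=0$, gives the same states as the nonlinear update.
\end{itemize}
In each case a single coordinate copies strings of every length. The limit on memory arises only when affine layers must stay bounded without seeing their own output.

\section{Applications}

\subsection{Copy task}

Let $E^*(n,N,L,\Lambda)$ be the infimum of the expansions with which an SSM of depth $L$, width $N$ and gain $\Lambda$ solves the copy task of length $n$.

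\begin{theorem}\label{thm:copy}
For all $n,N,L,\Lambda$, with $P=\log(2^{10}\Lambda N^2n^3)$,
\begin{equation}\label{eq:copy}
E^*\ge\sum_{j\ge1}(n-1-NPM_j)_+ .
\end{equation}
Fix $L\ge2$ and $\theta>0$. If $N\to\infty$, $\log\Lambda/\log N\to\infty$ and $n/(N\log\Lambda)\to\theta$, then
\begin{equation}\label{eq:limit}
\frac{E^*}{n}\;\longrightarrow\;\sum_{j\ge1}\Big(1-\frac1\theta\binom{L+j}{L-1}\Big)_+ .
\end{equation}
For any fixed $\kappa>1$, this limit is attained by diagonal SSMs with entries in $[0,\kappa]$ that are exact and bounded on every string.
\end{theorem}

In this limit a non-expansive model copies $M_1=L(L+1)/2$ units of $N\log\Lambda$ bits, and at most $r-1$ bits of expansion per token raise this to $M_r$ units. For $L=16$, the first three values are $136$, $816$ and $3876$.

\begin{corollary}\label{cor:width}
Fix $L\ge1$ and $\kappa\ge1$, and let $N\to\infty$ with $\Lambda\ge N$. Among SSMs of depth $L$, width $N$ and gain $\Lambda$ whose transitions have norm at most $\kappa$, the longest solvable copy task has length
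\[
\Theta(N\log\Lambda)\quad\text{if }\kappa=1,
\qquad\qquad
\Theta(N^L\log\Lambda)\quad\text{if }\kappa>1.
\]
If instead $L\to\infty$ with $N=L+3$ and $\Lambda=8$, this length is $O(L^3\log L)$ for $\kappa=1$ and at least $\binom{2L}{L-1}$ for $\kappa=4$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:copy}. The lower bound~\eqref{eq:copy} also tolerates errors. If a fraction $\alpha<1/2$ of the output bits of each string may be wrong, it holds with $n-1$ replaced by $(1-H(\alpha))n-1$, where $H$ is the binary entropy.

\subsection{Targets with slowly decaying memory}

Let the tokens be independent uniform bits, and put $\xi_t=2x_t-1$. A kernel $\rho$ defines the target $y^\rho_t=\sum_{k=1}^{t-1}\rho_k\xi_{t-k}$. The error of an SSM on this target is $\sup_t\big(\mathbb E(y_t-y_t^\rho)^2\big)^{1/2}$.

\begin{theorem}\label{thm:curse}
Fix $\beta>1/2$, $L\ge1$, $\kappa\ge1$ and $a\ge L+1$. Consider SSMs of depth $L$, width $N$ and gain $N^a$ whose transitions have norm at most $\kappa$ and whose runs are all $1$-bounded. Let $\mathcal R(N)$ be the supremum, over kernels with $|\rho_k|\le k^{-\beta}$, of the infimum of the errors of these SSMs. As $N\to\infty$,
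\[
\mathcal R(N)=
\begin{cases}
N^{-(\beta-1/2)+o(1)}&\text{if }\kappa=1,\\
N^{-L(\beta-1/2)+o(1)}&\text{if }\kappa>1.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:curse}. The supremum over kernels matters, because smooth power laws have short expansions in exponentials~\cite{song}. Our hard kernel has irregular signs.

\section{Conclusion}

We quantified the proposal of~\cite{lism} to trade occasional instability for memory. For SSMs with bounded real states and Lipschitz gates, the expansion needed for copying obeys a binomial law, which is exact in the limit of Theorem~\ref{thm:copy}. Expansion does not raise the bound for a single layer, but it lets each further layer multiply the capacity by a factor of order $N$. At every fixed depth the capacity remains polynomial in the width.

The results concern representation, not training. The constructions do not evade bit counting: with $p$ bits per coordinate, no model copies all strings of length above $NLp$. They show that expansion makes readable the digits that a non-expansive model of the same gain can store but cannot retrieve. The corresponding law for the small smooth gates of current implementations is not determined here, although Theorem~\ref{thm:law} applies to them.

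\appendix

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

Write $\pi_k(\mathbf X)=\sigma_1(\mathbf X)\cdots\sigma_k(\mathbf X)$. This is the operator norm of the $k$th exterior power of $\mathbf X$. It is therefore submultiplicative, and it does not increase on passing to a submatrix.

Consider triples $(\mathbf g,\bu,\bz)\in\R^N\oplus\R^{Nn}\oplus\R^{Nn}$. For $t=1,\dots,n$ in turn, apply the three linear maps
\[
\mathbf g\leftarrow\bA_t\mathbf g,\qquad
\mathbf g\leftarrow\mathbf g+\bu_t/n,\qquad
\bz_t\leftarrow\bz_t+\mathbf g/n,
\]
each of which leaves the other coordinates unchanged. Starting from $(0,\bu,0)$, we have $\mathbf g=\bh_t/n$ after round $t$, and $\bz=\bG\bu/n^2$ at the end. So $\bG/n^2$ is a submatrix of the product of these $3n$ maps.

The first map of round $t$ is $\bA_t\oplus\mathbf I$, and it has $\pi_k\le2^{\ex(\bA_t)}$. The other two have norm at most $1+1/n$. Since $(1+1/n)^{2n}<8$,
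\[
\pi_k(\bG/n^2)\le8^k\,2^{\sum_t\ex(\bA_t)}.
\]
Let $k$ be the number of singular values of $\bG$ that exceed $8n^2$, and take logarithms. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Number the times of the window $1,\dots,n$. The states $\bh^\ell_0$ now depend on the earlier tokens. Put
\[
P_0=P-1,\qquad Q=8RNn.
\]
A set $\cC\subseteq\cX$ \emph{resolves layer $\ell$ to $p$ bits} if, for any two of its members and all $1\le t\le n$, the two values of $\bh^\ell_t$ differ by at most $Q2^{-p}$ in the maximum norm.

For $x\in\cX$, let $\bG^\ell(x)$ be the memory matrix of the transitions that layer $\ell$ uses in the window on input $x$. For an interval $I\subseteq[0,\infty)$, define
\[
g^\ell_i(x)=\log^+\frac{\sigma_i(\bG^\ell(x))}{8n^2},
\qquad
\mu^\ell_x(I)=\sum_i\operatorname{length}\big(I\cap[0,g^\ell_i(x)]\big).
\]
Lemma~\ref{lem:memory} gives
\begin{equation}\label{eq:mass}
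\sum_\ell\mu^\ell_x([0,\infty))\le E.
\end{equation}

\begin{lemma}\label{lem:refine}
Let $p'\ge0$ and $p\ge p'+P_0$. Suppose that $\cC$ resolves every layer below $\ell$ to $p$ bits, and let $\bar x\in\cC$. Then $\cC$ can be partitioned into at most
\[
2^{\,Np'+\mu^\ell_{\bar x}([p-p'-P_0,\;p-P_0])}
\]
sets that resolve layer $\ell$ to $p'$ bits. For $\ell=1$, at most $2^{Np'}$ sets are needed.
\end{lemma}

\begin{proof}
Omit the index $\ell$, and mark the run on $\bar x$ with bars. For $x\in\cC$, the difference $\bd_t=\bh_t-\bar\bh_t$ satisfies
\[
\bd_t=\bar\bA_t\bd_{t-1}+\be_t,\qquad
\be_t=(\bA_t-\bar\bA_t)\bh_{t-1}+\bu_t-\bar\bu_t .
\]
The two runs read the same tokens in the window, so corresponding gate entries differ by at most $\Lambda Q2^{-p}$. Hence each entry of $\be_t$ has magnitude at most $(NR+1)\Lambda Q2^{-p}$. Stacking over $t=1,\dots,n$, we obtain
\[
\|\be\|_2\le2NR\Lambda Q2^{-p}\sqrt{Nn},
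\qquad
\|\bd\|_2\le2R\sqrt{Nn}.
\]
For $\ell=1$ we have $\be=0$.

Let $V\subseteq\R^{Nn}$ consist of the sequences $(\bar\bA_t\cdots\bar\bA_1\mathbf v)_{t=1}^n$ with $\mathbf v\in\R^N$. Then $\dim V\le N$ and $\bd\in V+\bar\bG\be$. If $\Pi$ is the orthogonal projection onto $V^\perp$, it follows that $\Pi\bd=\Pi\bar\bG\be$. Form an orthonormal basis of $\R^{Nn}$ from a basis of $V$ and the left singular vectors of $\Pi\bar\bG:\R^{Nn}\to V^\perp$. This basis depends only on $\bar x$. In it, every coordinate of $\bd$ has magnitude at most $2R\sqrt{Nn}$. Moreover, the $i$th coordinate in $V^\perp$ has magnitude at most
\[
\sigma_i(\Pi\bar\bG)\|\be\|_2\le8n^2\,2^{g_i(\bar x)}\cdot2NR\Lambda Q2^{-p}\sqrt{Nn}.
\]

Cut the range of each coordinate into intervals of length at most $\zeta=Q2^{-p'}/\sqrt{Nn}$, and partition $\cC$ according to the box that contains $\bd$. A box has Euclidean diameter at most $Q2^{-p'}$, so each part resolves the layer to $p'$ bits.

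A range $[-c,c]$ needs at most $\max(1,4c/\zeta)$ intervals. By the first coordinate bound and the choice of $Q$, no coordinate needs more than $2^{p'}$. For the second bound,
\[
4c/\zeta=64\Lambda RN^2n^3\,2^{g_i(\bar x)+p'-p}\le2^{g_i(\bar x)-(p-p'-P_0)}.
\]
So the logarithm of the number of boxes is at most
\[
Np'+\sum_i\min\Big\{p',\,\big(g_i(\bar x)-(p-p'-P_0)\big)_+\Big\}.
\]
The $i$th summand is the length of $[0,g_i(\bar x)]\cap[p-p'-P_0,\,p-P_0]$, which proves the first claim. For $\ell=1$ all coordinates in $V^\perp$ vanish, and only $Np'$ remains.
\end{proof}

\paragraph{One description for each $j$.}
For $0\le\ell\le L$ and $j\ge0$, let
\[
p_{\ell,j}=P_0\binom{L-\ell+j}{j}.
\]
These numbers are nonincreasing in $\ell$. For $\ell,j\ge1$ they satisfy
\[
p_{L,j}=p_{\ell-1,0}=P_0,\qquad
p_{\ell-1,j}-p_{\ell,j}=p_{\ell-1,j-1}\ge P_0,\qquad
\sum_{\ell=1}^Lp_{\ell,j}=P_0M_j .
\]
Lemma~\ref{lem:refine} therefore applies with $p=p_{\ell-1,j}$ and $p'=p_{\ell,j}$, and its interval is
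\[
I_{\ell,j}=[\,p_{\ell-1,j-1}-P_0,\;p_{\ell-1,j}-P_0\,].
\]
For fixed $\ell$, the intervals $I_{\ell,1},I_{\ell,2},\dots$ have disjoint interiors. Setting $E_j(x)=\sum_{\ell=2}^L\mu^\ell_x(I_{\ell,j})$, we get from~\eqref{eq:mass} that
\begin{equation}\label{eq:share}
\sum_{j\ge1}E_j(x)\le E\qquad\text{for every }x\in\cX.
\end{equation}

Fix $j\ge1$ and a nonempty set $\mathcal Y\subseteq\cX$. Refine $\mathcal Y$ in $L$ rounds. In round $\ell$, apply Lemma~\ref{lem:refine} to every current part, choosing as $\bar x$ a member of that part that minimizes $\mu^\ell_{\bar x}(I_{\ell,j})$, and discard empty sets. After round $\ell$, each part resolves every layer $k\le\ell$ to $p_{k,j}\ge p_{\ell,j}$ bits, as the next round requires.

The parts form a tree. By the choice of $\bar x$, the product of the branching numbers on the path to the leaf containing $x$ is at most $2^{NP_0M_j+E_j(x)}$. The reciprocals of these products sum to one over the leaves, because they are the probabilities of reaching each leaf by a uniformly random descent. So the number of leaves is at most
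\begin{equation}\label{eq:leaves}
\max_{x\in\mathcal Y}\,2^{NP_0M_j+E_j(x)}.
\end{equation}
Each leaf resolves all layers to $P_0$ bits. Outputs within a leaf therefore differ by at most $\Lambda Q2^{-P_0}\le\epsilon$.

\paragraph{Combining the descriptions.}
Suppose that~\eqref{eq:law} fails. By~\eqref{eq:share}, every $x\in\cX$ has an index $j(x)$ with
\[
E_{j(x)}(x)<K-NPM_{j(x)}.
\]
Apply~\eqref{eq:leaves} to each nonempty class $\{x:j(x)=j\}$. Since $P=P_0+1$, this class is split into fewer than $2^{K-NM_j}$ parts.

If $L\ge2$, then $M_j\ge j$, so the total number of parts is less than $2^K$. If $L=1$, then $E_j=0$ and $M_j=1$ for all $j$, so we may take $j(x)=1$ for every $x$ and reach the same conclusion. This contradicts the definition of $K$. \qed

\section{Proof of Theorem~\ref{thm:construction}}\label{app:construction}

Put $B=2^{b+1}$. A \emph{register} is a group of $W$ coordinates in one layer, and operations on registers are coordinate-wise. Each layer has $S$ \emph{storage} registers and $r+2$ \emph{working} registers. Unless stated otherwise, a coordinate has transition $1$ and receives nothing, so it keeps its value.

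Cut the string into $m$ blocks of $Wb$ bits, padding the last block with zeros. Regard block $v$ as a vector of digits $d_v\in\{0,\dots,2^b-1\}^W$.

\paragraph{The forest.}
Attach an ordered tree to each storage register. Its root has label $0$ and belongs to the layer of that register. A node with label $c$ in a layer $\ell<L$ has children in layer $\ell+1$ with labels $r-1,r-2,\dots,c$, in this order.

Labels do not decrease along a path from the root. So for $1\le j\le r$, the nodes with label below $j$ in a tree rooted in layer $\ell$ correspond to the nondecreasing sequences in $\{0,\dots,j-1\}$ of length at most $L-\ell$. There are $\binom{L-\ell+j}{j}$ of these. Summing over the storage registers, the forest has $SM_j$ nodes with label below $j$, and $SM_r\ge m$ nodes in all.

Keep the $m$ nodes with the smallest labels, breaking ties in favor of lower layers. The parent of a kept node is kept. Number the kept nodes $1,\dots,m$ in depth-first preorder, one tree after another, and let $c(v)$ be the label of node $v$. Then
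\begin{equation}\label{eq:labels}
\sum_{v=1}^mc(v)=\sum_{j\ge1}\#\{v:c(v)\ge j\}=\sum_{j\ge1}(m-SM_j)_+ .
\end{equation}

Say that an edge from a kept parent $u$ to a kept child $w$ \emph{passes over} $v$ if $u<v<w$. We claim that at most $c(v)$ edges pass over $v$. Subtrees are intervals in preorder, so $u$ must be a proper ancestor of $v$, and $w$ must come after the child $u'$ of $u$ that lies on the path to $v$. There are at most $c(u')-c(u)$ such children $w$. These differences sum to $c(v)$ along the path from the root, which proves the claim.

\paragraph{Reading the string.}
For a kept node $v$, define
\[
z_v=\sum_wd_w\,B^{-(w-v+1)},
\]
where $w$ runs over the kept nodes $w\ge v$ of the same tree. The entries of $z_v$ lie in $[0,1/2)$, because $(2^b-1)/(B-1)<1/2$. If $u<v$ are in the same tree, then $B^{v-u}z_u-z_v$ has integer entries. Hence
\begin{equation}\label{eq:shift}
B\,\dist\big(z_u,\;B^{-(v-u)}\Z\big)=B^{-(v-u-1)}z_v .
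\end{equation}
The left side is a $B$-Lipschitz function of $z_u$.

During the first $n$ steps, the storage register of each kept root $u$ accumulates $z_u$. At step $t$, the model adds $x_t$, multiplied by the appropriate power of two, to a single coordinate. The power and the coordinate depend only on $t$.

\paragraph{Recalling the string.}
Divide the last $n$ steps into $m$ consecutive \emph{slots} of $Wb$ steps, the last of which may be shorter. We arrange that, throughout slot $v$, a designated register in the layer of node $v$ holds $z_v$. For a root this is its storage register. For a node $v$ with parent $u$, we use a working register as follows.
\begin{enumerate}
\item At the last step of slot $u$, add the left side of~\eqref{eq:shift} to an unused working register, whose value is zero. This is a valid gate, since $z_u$ is held in the layer below at that time.
\item During slots $u+1,\dots,v-1$, use the transition $B^{1/(Wb)}\le4^{1/W}$. This multiplies the register by $B$ in each slot, so it then holds $z_v$.
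\item Keep the value during slot $v$. At the next step, clear and release the register with the transition $0$.
\end{enumerate}

During slot $v$, the working registers in use are those of $v-1$ and $v$, at most $c(v)$ that are being amplified, and at most $r-c(v)$ for the children of $v$. This makes at most $r+2$, so an unused register is always available. The schedule depends only on position, and all values stay in $[0,1/2)$. For $r=1$ all labels are zero, so no register is ever amplified.

\paragraph{Output and expansion.}
The entries of $Bz_v-d_v$ lie in $[0,1/2)$. So two possible values of an entry of $z_v$ with different leading digits are at least $1/(2B)$ apart. Each bit of block $v$ is therefore a piecewise linear function of one entry of $z_v$, with slopes at most $2B=2^{b+2}$ in magnitude. These functions are the outputs during slot $v$.

Only item 2 above expands. It contributes $W\log B=W(b+1)$ for each pair of an edge and a node that the edge passes over. There are at most $\sum_vc(v)$ such pairs, so~\eqref{eq:labels} gives~\eqref{eq:cost}. \qed

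\section{Proofs of Theorem~\ref{thm:copy} and Corollary~\ref{cor:width}}\label{app:copy}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
Let $\cX$ be the set of inputs on which the model meets the three requirements of the copy task, so $|\cX|\ge2^{n-1}$. Apply Theorem~\ref{thm:law} to the last $n$ steps with $R=1$ and $\epsilon=1/8$.

In each part of a partition, round the outputs of one member to the nearest binary string. At any position where another member is within $1/4$ of its own bit, the first member's output is within $3/8$ of that bit, so the rounded string agrees with it. Each part thus has one member, which gives $K\ge n-1$ and~\eqref{eq:copy}. If a fraction $\alpha<1/2$ of the bits may be wrong, each part lies in a Hamming ball of radius $\alpha n$. It then has at most $2^{H(\alpha)n}$ members, and $K\ge(1-H(\alpha))n-1$.

In the stated limit,
\[
P=\log\Lambda+O(\log N+\log\log\Lambda)=(1+o(1))\log\Lambda,
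\]
so $NP/n\to1/\theta$. Since $L\ge2$, we have $M_j\to\infty$, and only a bounded number of terms in~\eqref{eq:copy} are nonzero. Dividing by $n$ gives the lower bound in~\eqref{eq:limit}.

For the upper bound, fix $r$ with $M_r>\theta$ and set
\[
W=\lceil2/\log\kappa\rceil,\qquad
b=\lfloor\log\Lambda\rfloor-2,\qquad
S=\lfloor N/W\rfloor-r-2 .
\]
Then $m/S\to\theta$ and $W(b+1)m/n\to1$. For large $N$, Theorem~\ref{thm:construction} gives a model of width at most $N$, gain at most $\Lambda$ and entries in $[0,\kappa]$. Its expansion per token is at most
\[
\frac{W(b+1)m}{n}\sum_{j\ge1}\Big(1-\frac{SM_j}{m}\Big)_+,
\]
which converges to the right side of~\eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
We first note a consequence of Theorem~\ref{thm:law}. Suppose that all transitions have norm at most $\kappa$, and that $K\ge cn$ for a constant $c>0$. We may take $E=nNL\log\kappa$. Choosing $r=1+\lceil2NL\log\kappa/c\rceil$ in~\eqref{eq:simple} gives $E/r\le cn/2$, and hence $n\le2NPM_r/c$. Since $M_r\le(L+r)^{L-1}$, for fixed $L,\kappa,c$ we obtain
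\begin{equation}\label{eq:width}
n=O(NP)\quad\text{if }\kappa=1,
\qquad
n=O(N^LP)\quad\text{if }\kappa>1.
\end{equation}

For the copy task with $n\ge2$ we have $K\ge n/2$, and $P=O(\log\Lambda+\log n)$ because $\Lambda\ge N$. Solving~\eqref{eq:width} for $n$ gives both upper bounds.

For the lower bounds, use Theorem~\ref{thm:construction} with $b=\lfloor\log\Lambda\rfloor-2$ and $n=WbSM_r$. If $\kappa=1$, take $W=r=1$ and $S=N-3$. If $\kappa>1$, take $W=\lceil2/\log\kappa\rceil$ and $S=r=\lfloor N/(2W)\rfloor-1$, and use $M_r\ge r^{L-1}/(L-1)!$.

Finally, let $N=L+3$ and $\Lambda=8$. For $\kappa=4$, take $b=W=S=1$ and $r=L$, which gives $n=\binom{2L}{L-1}$. For $\kappa=1$, inequality~\eqref{eq:copy} gives $n-1\le NPM_1=O(L^3\log(Ln))$, so $n=O(L^3\log L)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:curse}}\label{app:curse}

Constants in this appendix may depend on $\beta,L,\kappa$ and $a$.

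\paragraph{Upper bound.}
Let $D\ge2$ be an integer. The first layer keeps the last $2D+1$ tokens in as many coordinates, overwriting them cyclically. The readout can then compute the contribution of the lags $k\le2D$ exactly. For $\kappa=1$ we stop here, with $D$ of order $N$. The error is at most $(\sum_{k>2D}k^{-2\beta})^{1/2}=O(N^{1/2-\beta})$.

For $\kappa>1$, put $W=\lceil2/\log\kappa\rceil$. For each $i=2,\dots,L$ we add coordinates that compute the contribution $y^{(i)}_t$ of the lags $2D^{i-1}<k\le2D^i$. Since $|y^{(i)}_t|\le2D^L$, a fixed-point representation with $q=O(\log D)$ bits gives this number to within $D^{-L\beta}$.

Fix $i$, and divide time into periods of $n=D^{i-1}$ steps. In the first two periods, $y^{(i)}_t=0$. In a later period $g$, the values $y^{(i)}_t$ depend only on the tokens of periods $g-2D,\dots,g-2$. The first layer keeps the latest $2D$ periods cyclically. It uses $W$ coordinates for each period, and each coordinate holds at most $\lceil n/W\rceil$ tokens as base-$4$ digits after the point. At the end of a period, different stored strings give vectors at distance at least $4^{-\lceil n/W\rceil}$ in the maximum norm.

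Fix one of the $q$ bit positions. Its values over period $g$ form a string of length $n$. Place the model of Theorem~\ref{thm:construction}, with depth $i-1$, $b=1$ and $S=r=LD$, in layers $2,\dots,i$. It has width $O(D)$, and it can recall $n$ bits because
\[
S\binom{i-1+r}{i-2}\ge\frac{(LD)^{i-1}}{(i-2)!}\ge D^{i-1}.
\]

We replace its reading phase as follows. The value that one of its storage coordinates should hold lies in $[0,1/2)$, and it is determined by the first-layer coordinates at the last step of period $g-2$. After multiplication by $4^{-n/W}$, it is a $2$-Lipschitz function on the finite set of possible values of those coordinates. A real function on a subset of a metric space extends to the whole space with the same Lipschitz constant~\cite{mcshane}, so this function is a valid gate. We add it to the storage coordinate at that step, and apply the transition $4^{1/W}\le\kappa$ throughout period $g-1$. The storage registers then hold the required values. We run the recall phase in period $g$ and clear all registers of this model at the next step.

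This occupies $2n+2\le4n$ steps, so four copies used in rotation serve all periods. Over all $i$ and all bit positions, the width is $O(D\log D)$, and all states lie in $[0,1]$. The readout combines the recalled bits with their place values, so its gain is $O(D^L)$. The error comes from rounding and from the lags beyond $2D^L$, and it is $O(D^{-L(\beta-1/2)})$. Take $D$ to be a small multiple of $N/\log N$. For large $N$ the gain is at most $N^a$, and the upper bound follows.

\paragraph{Lower bound.}
We use two published results.
\begin{itemize}
\item There are signs $s_k\in\{-1,1\}$ with $\big|\sum_{k=1}^ms_ke^{\mathrm ik\omega}\big|\le5\sqrt m$ for all $m\ge1$ and all real $\omega$~\cite{rudin}.
\item There is an absolute constant $c_0>0$ with the following property~\cite[Corollary~2.4]{rv}. For a vector $\xi$ of independent uniform signs, any nonzero matrix $\bT$ with Frobenius norm $\|\bT\|_F$, and any vector $\bz$,
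\[
\mathbb P\big(\|\bT\xi-\bz\|_2<\tfrac12\|\bT\|_F\big)\le2\exp\big(-c_0\|\bT\|_F^2/\|\bT\|^2\big).
\]
\end{itemize}
Let $\rho_k=s_kk^{-\beta}$. For an integer $n$, consider the window $2n+1,\dots,3n$. Let $\bT$ be the Toeplitz matrix with entries $\rho_{t-i}$, for $t$ in the window and $1\le i\le n$. Its lags lie strictly between $n$ and $3n$, so
\[
\|\bT\|_F\ge F:=n(3n)^{-\beta}.
\]
Its operator norm is at most the supremum of its symbol. Summation by parts gives
\[
\|\bT\|\le\sup_\omega\Big|\sum_{k=n+1}^{3n-1}s_kk^{-\beta}e^{\mathrm ik\omega}\Big|\le10\sqrt{3n}\,n^{-\beta}.
\]
Hence $\|\bT\|_F^2/\|\bT\|^2\ge3^{-2\beta}n/300$.

Suppose that an SSM in our class has error at most $\epsilon=F/(8\sqrt n)\le1$. The expected squared Euclidean error over the window is then at most $F^2/64$. Fix the tokens $x_{n+1},\dots,x_{3n}$ so that the same bound holds conditionally. By Markov's inequality, the Euclidean error is at most $F/4$ on a set $\cX$ containing at least three quarters of the prefixes $x_1,\dots,x_n$.

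Partition $\cX$ into $2^K$ parts as in Theorem~\ref{thm:law}. Within a part, all output vectors lie within $\sqrt n\,\epsilon=F/8$ of a single vector, so the target vectors lie within $3F/8<\frac12\|\bT\|_F$ of it. The target vector is $\bT(\xi_1,\dots,\xi_n)^\top$ plus a constant. Each part therefore has probability at most $2e^{-c_1n}$, for a constant $c_1>0$. It follows that $K\ge cn$ for a constant $c>0$ and all large $n$.

Here $P=O(\log(Nn))$. So~\eqref{eq:width} forces $n=O(N^L\log N)$ if $\kappa>1$, and $n=O(N\log N)$ if $\kappa=1$. Choose $n$ to be a sufficiently large constant multiple of the relevant bound. Then every SSM in the class has error greater than $\epsilon=3^{-\beta}n^{1/2-\beta}/8$, which proves the lower bound. \qed

\end{document}
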